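# Learning a Pareto trade-off without learning its objectives: How many labels does it take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $K$ prediction tasks is simple but the models that trade them off are not, existing semi-supervised methods first learn every task and then optimize. Their label cost is a sum over tasks. We show that this sum can be replaced by a pointwise maximum. Suppose that task $k$ has covariate density $p_k$ and a regression function of complexity $s_k$, and that the learner may choose which task to sample next. Then a trade-off can be learned to accuracy $\varepsilon$ from unlabeled data and $\widetilde O\big((\int\max_k s_kp_k+K)/\varepsilon^2\big)$ labels, however complex the model class is. For the worst-task risk, a trimmed version of this bound is tight for every tuple of nonatomic covariate distributions. We also determine the cost when the learner chooses which points to label. In well-conditioned sparse regression, a linear trade-off between any number of tasks costs as many labels as one task, up to logarithmic factors.

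## 1 INTRODUCTION

A single model often has to serve many populations, annotators or environments whose demands conflict. In *multi-objective learning (MOL)*, each of them contributes a risk $\mathcal L_k$, and one selects a point on the Pareto front by minimizing a scalarization such as
$$\sum_{k=1}^K\lambda_k\mathcal L_k\qquad\text{or}\qquad\max_{k\in[K]}\mathcal L_k .$$

Wegel et al. (2025a) observed that simple tasks can have complex trade-offs: the Pareto set of two sparse regression problems can consist almost entirely of dense vectors. Their remedy is a two-stage estimator, which learns each task with its own regularizer and combines the results using unlabeled data. Wegel et al. (2025b) extended this approach to general function classes. Labels then pay for the complexities $s_1,\dots,s_K$ of the tasks instead of the complexity $d$ of the model class. However, they pay for all of them, at a cost proportional to $\sum_ks_k$.

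Multi-distribution learning has the opposite strength. By sampling tasks on demand, it minimizes the worst risk with $\widetilde O((d+K)/\varepsilon^2)$ labels (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). Here $K$ enters additively, but $d$ is back.

With many tasks and a large model class, both approaches are expensive. Wegel et al. (2025a) identify the difficulty of MOL with that of its hardest task, but only when this task outweighs all the others together. This leaves the following question:

> *How many labels does a trade-off between many simple tasks cost?*

We show that the hardest task does determine the cost, but separately at each value of the covariate. The relevant quantity is $\int\max_ks_kp_k$, which ranges from $\max_ks_k$ for identical covariate distributions to $\sum_ks_k$ for disjoint ones. Our contributions are as follows.

- We give a multilevel estimator that looks at many tasks coarsely and at very few accurately (Section 3). It attains the cost above for every model class and a broad family of losses and scalarizations (Theorem 1).
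- We prove matching lower bounds for the worst-task risk, for **every** tuple of nonatomic covariate distributions and task complexities. They cover fixed sample sizes, on-demand sampling and active labeling (Proposition 1 and Theorem 2).
- For the sparse regression problem of Wegel et al. (2025a), we remove the factor $K$ from both the labeled and the unlabeled sample size of a linear trade-off, and determine the cost of the worst-task risk (Theorem 3).

## 2 SETTING AND NOTATION

Task $k\in[K]$ is a distribution of $(X,Y)$ on $\mathcal X\times[-1,1]$, with marginal $P_k$ and regression function $f_k(x)=\mathbb E[Y\mid X=x]$. No relation between $f_1,\dots,f_K$ is assumed. The model class $\mathcal G$ is an arbitrary set of predictors on $\mathcal X$. The objective $\mathcal L_k(g)$ is the expectation of $\ell(g(X),Y)$ under task $k$, where the loss takes values in $[0,1]$ and has the form
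$$\ell(a,y)=u(a)+v(a)\,y+u_0(y),\qquad |u|,|v|\le1. \tag{1}$$
Every $[0,1]$-valued loss on labels $y\in\{\pm1\}$ has this form, including the zero-one loss. After rescaling, so do the squared loss and other bounded Bregman losses.

We write $\|\cdot\|_k$ for the norm of $L^2(P_k)$. For measures, $|\nu|$ is the total mass, $\nu\wedge\nu'$ the minimum and $(\nu-\nu')_+$ the positive part. The letters $c,C$ denote universal positive constants, and $\varepsilon\in(0,1/16)$ throughout.

**Assumption 1 (Simple tasks).** For each $k$ there are a known integer $s_k\ge1$ and an estimator that, from $m$ labeled examples of task $k$, returns $\hat f$ with $\mathbb E\|\hat f-f_k\|_k^2\le s_k/m$.

The estimator is a black box, and all regularization happens inside it. If $f_k$ lies in a finite class $\mathcal H_k$, least squares gives $s_k\le C\log(2|\mathcal H_k|)$ under any marginal. We only use the assumption for $m\le Cs_k/\varepsilon^2$. Hence a slower rate $m^{-\tau}$ is also covered, with $s_k\asymp\varepsilon^{2-2/\tau}$.

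**Example 1 (Many annotators).** Each of $K$ annotators labels points from a common distribution, using their own function from a class of VC dimension $s$. Assumption 1 holds with $s_k\le Cs$ (Haussler et al., 1994). The classifier that best serves the least satisfied annotator can lie far outside that class.

**Example 2 (Sparse linear regression).** In task $k$ we have $X\sim\mathcal N(0,\Sigma_k)$ and $Y=\langle X,\beta_k\rangle+\mathcal N(0,1)$, where $\|\beta_k\|_0\le s_0$ and $\|\beta_k\|_2\le1$. The covariances are unknown and satisfy $\mu I_d\preceq\Sigma_k\preceq I_d$ for a known $\mu\in[0,1]$. The models are the vectors $\vartheta$ in the unit ball, with $\mathcal L_k(\vartheta)=\|\Sigma_k^{1/2}(\vartheta-\beta_k)\|_2^2+1$. Since this loss is unbounded, we treat it separately in Section 4.3.

### 2.1 Scalarizations

We consider scalarizations of the form
$$S(z)=\max_{w\in W}\langle w,z-r\rangle,$$
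where $W\subset\{w\in\mathbb R_+^K:\sum_kw_k\le1\}$ is nonempty, compact and convex, and $r\in[0,1]^K$ is a known reference point. This includes linear scalarization ($W=\{\lambda\}$), weighted Chebyshev scalarization, and the average of the worst few risks. Every Pareto-optimal model minimizes $\max_k(\mathcal L_k-r_k)$ for some $r$.

As usual in multi-distribution learning, the learner may return a finite mixture $\pi$ of models in $\mathcal G$, whose risks are the averaged risks. With $\mathcal L=(\mathcal L_1,\dots,\mathcal L_K)$, the learner *succeeds* if
$$S(\mathcal L(\hat\pi))\le\inf_\pi S(\mathcal L(\pi))+\varepsilon\qquad\text{with probability at least }0.9 .$$
When the loss and $\mathcal G$ are convex, averaging turns $\hat\pi$ into a single model.

### 2.2 Sampling protocols

We count labels over all tasks together, in three protocols.

- **Fixed sizes.** The number of labeled examples of each task is fixed in advance, as in Wegel et al. (2025a,b).
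- **On demand.** The learner repeatedly names a task and receives a fresh labeled example from it.
- **Active.** The learner names a task and a point $x$, and receives a fresh label for $x$ from that task.

Until Section 4.3 the marginals $P_k$ are known, which corresponds to unlimited unlabeled data. Sections 4.3 and 4.4 use finite unlabeled samples.

## 3 TWO ESTIMATORS

### 3.1 Naive approach: learn every objective

For binary labels and finite classes, $C(s_k+\log 2K)/\varepsilon^2$ labels from each task $k$ suffice to estimate all the $f_k$ to accuracy $\varepsilon/2$. Minimizing the scalarization of the plug-in risks then succeeds. With fixed sample sizes, this cannot be improved beyond the logarithm, even if all marginals coincide.

**Proposition 1 (Insufficiency of fixed sample sizes).** *Fix any nonatomic $P_1,\dots,P_K$ and integers $s_k\ge1$. Consider the zero-one loss, the class of all classifiers and $S=\max$. There are classes with $|\mathcal H_k|\le2^{s_k+1}$ such that any fixed-size learner that succeeds for all $f_k\in\mathcal H_k$ uses at least $c\sum_ks_k/\varepsilon^2$ labels.*

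The proof is in Appendix B.3. One could instead learn a random subset of the tasks. In Example 1, Monte Carlo averaging calls for about $\varepsilon^{-2}$ tasks. Estimating each of them to $L^2$ accuracy $\varepsilon$, so that their biases do not accumulate, then costs $s/\varepsilon^4$ labels. The next construction has the same bias at almost the price of a constant-accuracy estimate.

### 3.2 A multilevel estimator

We apply randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) to the learning curve of a task. Let $J=1+\lceil\log_2\varepsilon^{-2}\rceil$.

**Definition 1 (Probe).** A *probe* of task $k$ with activity $\alpha\in(0,1]$ picks a level $j\in\{0,\dots,J-1\}$ with probability $q_j=\alpha2^{-j-1}$. With the remaining probability, it returns $h=0$. At level $j$ it draws $s_k2^j$ labeled examples, computes $\hat f^{\,j}$ from all of them and $\hat f^{\,j-1}$ from the first half, and returns
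$$h=(\hat f^{\,j}-\hat f^{\,j-1})/q_j,\qquad\text{where }\hat f^{\,-1}=0 .$$

**Lemma 1.** *Under Assumption 1, and if $\|f_k\|_k\le1$, a probe uses $\alpha s_kJ/2$ labels in expectation and satisfies*
$$\mathbb Eh=\mathbb E\hat f^{\,J-1},\qquad\|\mathbb Eh-f_k\|_k\le\varepsilon,\qquad\mathbb E\|h\|_k^2\le12J/\alpha .$$

*Proof.* The expected cost is $\sum_jq_js_k2^j$. The mean telescopes, and $\mathbb E\|\hat f^{\,J-1}-f_k\|_k^2\le2^{1-J}\le\varepsilon^2$. Finally, $\mathbb E\|\hat f^{\,j}-\hat f^{\,j-1}\|_k^2\le2(2^{-j}+2^{1-j})=6\cdot2^{-j}$, so each level contributes at most $12/\alpha$ to the second moment. ∎

A single probe is a poor predictor, but it provides a good stochastic gradient. We feed such gradients into a game in which a second player decides which tasks to probe.

Let $\mathcal C$ be a closed convex subset of a Hilbert space with diameter at most $D$, and let $F=(F_1,\dots,F_K)$ be convex functions on $\mathcal C$. Suppose that we have two randomized oracles.

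- A *value oracle* at $\vartheta$ returns $z\in\mathbb R^K$ with $\|\mathbb Ez-F(\vartheta)\|_\infty\le b$ and $\mathbb E\|z-r\|_\infty^2\le B^2$.
- A *gradient oracle* at $(\vartheta,k)$ returns $\xi$ with $\mathbb E\|\xi\|^2\le\Gamma^2$ such that, for some $\mu\ge0$ and all $\vartheta'\in\mathcal C$,
$$F_k(\vartheta)-F_k(\vartheta')\le\langle\mathbb E\xi,\vartheta-\vartheta'\rangle-\tfrac\mu2\|\vartheta-\vartheta'\|^2+b .$$

**Definition 2 (Game).** Fix integers $M,M'$, let $T=M+M'$, and start from any $\vartheta_1\in\mathcal C$. Let $\Omega(w)=\sum_{k=0}^Kw_k\log((K+1)w_k)$, where $w_0=1-\sum_{k\ge1}w_k$. In round $t=1,\dots,T$:

1. Let $w_t$ maximize $\langle w,\sum_{i<t}\hat z_i\rangle-\Omega(w)/\eta$ over $W$, and put $\omega_t=\sum_{k\ge1}w_{t,k}$.
2. With probability $M/T$, draw $k\sim w_t/\omega_t$, call the gradient oracle at $(\vartheta_t,k)$, and set $\hat\xi_t=\omega_t\xi T/M$ and $\hat z_t=0$. (If $\omega_t=0$, set both to zero.) Otherwise, call the value oracle at $\vartheta_t$, and set $\hat z_t=(z-r)T/M'$ and $\hat\xi_t=0$.
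3. Let $\vartheta_{t+1}$ be the projection of $\vartheta_t-\eta_t\hat\xi_t$ onto $\mathcal C$.

The output is $\bar\vartheta=T^{-1}\sum_t\vartheta_t$.

In expectation, the game makes at most $M$ gradient calls and $M'$ value calls. These two numbers can be chosen separately, which is why the costs of learning and of comparing the tasks will add.

**Proposition 2.** *With the step sizes given in Appendix B.1,*
$$\mathbb E\,S(F(\bar\vartheta))-\inf_{\mathcal C}S\circ F\le3b+5B\sqrt{\frac{\log(K+1)}{M'}}+\min\Big\{\frac{D\Gamma}{\sqrt M},\ \frac{\Gamma^2\log(1+T)}{2\mu M}+\frac{\mu D^2}{2T}\Big\}.$$
*If $S$ is linear, one may take $M'=0$ and drop the second term.*

## 4 THEORETICAL GUARANTEES

We first bound the number of labels for arbitrary model classes and show that the bound is tight. We then turn to fast rates in Example 2 and to finite unlabeled samples.

### 4.1 Main results

**Definition 3 (Joint complexity).** For $\gamma\in[0,1)$, let
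$$\mathfrak D_\gamma=\inf\Big\{|\nu|\ :\ \nu\text{ is a measure on }\mathcal X\text{ with }\big|(P_k-\nu/s_k)_+\big|\le\gamma\text{ for all }k\Big\},$$
and let $\mathfrak A_\varepsilon=\sup_{\varepsilon\le\gamma<1}\gamma\,\mathfrak D_\gamma$.

If $p_k$ are densities of the $P_k$ with respect to a common measure, then $\mathfrak D_0=\int\max_ks_kp_k$. The quantity $\mathfrak D_\gamma$ is the same integral after each task has discarded its most expensive $\gamma$-fraction. We always have
$$(1-\gamma)\max_ks_k\le\mathfrak D_\gamma\le\sum_ks_k .$$

**Theorem 1.** *Let Assumption 1 hold. Consider any model class, any loss of the form (1) and any scalarization from Section 2.1.*

*(a) An on-demand learner succeeds with at most*
$$C\,\frac{\mathfrak D_{c\varepsilon}\log^2(1/\varepsilon)+K\log(2K)}{\varepsilon^2}\quad\text{labels.}$$

*(b) If Assumption 1 holds under every covariate distribution, an active learner succeeds with at most*
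$$C\,\frac{\mathfrak A_{c\varepsilon}\log^4(1/\varepsilon)+K\log(2K)}{\varepsilon^2}\quad\text{labels.}$$

*For linear scalarizations, the term $K\log(2K)$ can be dropped from both bounds.*

We prove Theorem 1 in Appendix B.2. The idea is to play the game in $L^2(\nu)$, where $\nu$ is a measure from Definition 3. In this space every model class has squared diameter $O(|\nu|)$. Since $\nu$ nearly dominates $s_kP_k$, a probe that costs only $J/2$ labels yields a gradient with second moment $O(J)$, whichever task it comes from.

The joint complexity is often independent of both $K$ and the dimension. Write $s=\max_ks_k$.

- If the marginals coincide, then $\mathfrak D_0=s$. Example 1 therefore costs $\widetilde O((s+K)/\varepsilon^2)$ labels, even against the class of all classifiers.
- If $P_k=P(\cdot\mid A_k)$ for possibly intersecting groups with $P(A_k)\ge a$, then $\mathfrak D_0\le s/a$.
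- If $P_k=\mathcal N(m_k,I_d)$ with $\|m_k\|_2\le1$, then $\mathfrak D_\gamma\le s\exp\big(\frac12+\sqrt{2\log(1/\gamma)}\big)$. To see this, take $\nu$ proportional to $\mathcal N(0,I_d)$ and apply a Gaussian tail bound to the log-likelihood ratio.

### 4.2 Tightness and a minimax lower bound

The next result holds for each tuple of marginals separately.

**Theorem 2.** *Fix any nonatomic $P_1,\dots,P_K$ and integers $s_k\ge1$. Consider the zero-one loss, the class of all classifiers and $S=\max$. For each of the two protocols below, there are classes with $|\mathcal H_k|\le2^{s_k+1}$ such that any learner that succeeds for all $f_k\in\mathcal H_k$ needs at least*
$$c\,\frac{\mathfrak D_{16\varepsilon}+K}{\varepsilon^2}\ \text{ labels on demand,}\qquad c\,\frac{\mathfrak A_{16\varepsilon}+K}{\varepsilon^2}\ \text{ labels in the active protocol.}$$
*This holds even if the learner knows the marginals and the classes.*

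The proof is in Appendix B.3. It converts the covering problem of Definition 3 into a partition of $\mathcal X$, in which selected tasks hide independent information on their own parts.

The classes in Theorem 2 satisfy Assumption 1 with $Cs_k$ under every marginal. Hence Proposition 1 and Theorems 1 and 2 determine the minimax label complexity of the worst-task risk, up to logarithmic factors and a constant factor in $\varepsilon$:

| Protocol | $\varepsilon^2\times$ number of labels | Shared bulk, private parts of mass $a$ |
|---|---|---|
| Fixed sizes | $\sum_ks_k$ | $sK$ |
| On demand | $\mathfrak D_\varepsilon+K$ | $s(1+Ka)+K$ |
| Active | $\mathfrak A_\varepsilon+K$ | $s(1+Ka^2)+K$ |

The last column evaluates the formulas for $s_k=s$ and $P_k=(1-a)R_0+aR_k$, where $R_0,\dots,R_K$ are mutually singular and $32\varepsilon\le a\le1/2$. It shows that all three protocols can differ polynomially.

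### 4.3 Application to Example 2

For squared loss, curvature reduces the cost of learning from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Put $\kappa=\min\{1/\mu,1/\varepsilon\}$. Here $\widetilde O$ hides powers of $\log(K/\varepsilon)$, and only powers of $\log(1/\varepsilon)$ when $S$ is linear.

**Theorem 3.** *Consider Example 2, with unknown covariances.*

*(a) For every scalarization, an on-demand learner that returns a single vector succeeds with*
$$\widetilde O\Big(\frac{\kappa\,s_0\log(ed/s_0)}{\varepsilon}+\frac K{\varepsilon^2}\Big)\ \text{ labeled}\qquad\text{and}\qquad\widetilde O\Big(\frac{\kappa\,d}{\varepsilon}\Big)\ \text{ unlabeled}$$
*examples in total. For linear scalarizations, the term $K/\varepsilon^2$ can be dropped.*

*(b) Let $1\le m\le\min\{K,1/\mu,1/(16\varepsilon),d/s_0\}$ be an integer. Let $S$ be either the maximum or the average of the first $m$ risks. Then every successful on-demand learner needs at least*
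$$c\,m\,s_0\log\!\big(ed/(ms_0)\big)/\varepsilon$$
*labels, even if it knows the covariances. For $S=\max$ and $K\ge2$, it also needs $cK/\varepsilon^2$ labels.*

The proof is in Appendix B.4. The label bounds match, up to the hidden logarithms, when $K\ge\kappa$ and $d\ge(\kappa s_0)^2$.

For fixed $\mu>0$, the unconstrained Pareto set lies in the ball of radius $\mu^{-1/2}$. The proof of (a) applies to this ball as well, with constants depending on $\mu$. It then estimates the minimizer of a linear scalarization to squared Euclidean error $\varepsilon$ from $\widetilde O(s_0\log(ed)/\varepsilon)$ labeled and $\widetilde O(d/\varepsilon)$ unlabeled examples **in total**. At uniform weights, Corollary 1 of Wegel et al. (2025a) asks for these amounts **per task**.

### 4.4 Finite unlabeled samples

The joint complexity depends on density ratios, which a finite sample cannot estimate in general. The learner does not need them. It can use any marginals that agree with the unlabeled data on the relevant functions, and choose among these a tuple with small joint complexity.

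**Proposition 3.** *Suppose that $\mathcal G$ is finite and that the estimator for task $k$ takes values in a finite class $\mathcal H_k$ of functions into $[-1,1]$. Then there is an on-demand learner that knows neither the marginals nor $\mathfrak D_{c\varepsilon}$, and draws*
$$C\log\big(2K|\mathcal G|\max_k|\mathcal H_k|\big)/\varepsilon^2$$
*unlabeled examples per task. With probability at least $0.9$, it is $\varepsilon$-optimal and obeys the label bound of Theorem 1(a).*

The proof is in Appendix B.5. Some dependence of the unlabeled sample on the model class is unavoidable, already for two tasks with known regression functions (Wegel et al., 2025a, Proposition 5).

## 5 RELATED WORK

The closest works are Wegel et al. (2025a,b). Cheng et al. (2026) develop semi-supervised MOL for diffusion models, and Awasthi et al. (2024) use unlabeled data in group-robust learning under other assumptions. Wegel et al. (2025b) scalarize excess risks and solve a whole family of scalarizations at once, whereas we solve one scalarization of the risks. They also show that knowing the Bayes classifiers does not help under the zero-one loss. This is consistent with Theorem 1, because Assumption 1 concerns regression functions.

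On-demand sampling goes back to Blum et al. (2017). Its optimal supervised rates are due to Haghtalab et al. (2022), Peng (2024) and Zhang et al. (2024). Variants consider different labeling functions (Deng and Qiao, 2024), bounded label noise (Hanashiro et al., 2026) and active queries (Rittler and Chaudhuri, 2023; Zhang and Zhou, 2025). These bounds involve the complexity of the benchmark class, which does not appear in Theorem 1.

Our algorithm uses established tools. The game is a stochastic saddle-point method (Nemirovski et al., 2009; Haghtalab et al., 2022). Updating its two players at different frequencies follows Clarkson et al. (2012), whose running time for the minimum enclosing ball has the same shape as Theorem 3(a). Multilevel Monte Carlo has been used to debias gradients by Asi et al. (2021) and Carmon and Hausler (2022), among others.

For $s_k=1$, the integral $\mathfrak D_0$ is the Shtarkov sum (Shtarkov, 1987). It also appears as maximal leakage (Issa et al., 2020) and as coverability in reinforcement learning (Xie et al., 2023). To our knowledge, the fact that its weighted and trimmed version is the label complexity of a trade-off is new.

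## 6 CONCLUSIONS & FUTURE WORK

A trade-off can be learned with far fewer labels than its objectives. Once the learner chooses which task to sample, it pays at each covariate value only for the hardest task there. Nonlinear scalarizations add a separate cost for comparing the $K$ risks.

Several questions remain. Our bounds differ by logarithmic factors and a constant factor in $\varepsilon$. Tightness for every tuple of marginals is proved for the worst-task risk under the zero-one loss, and the analogous characterization for each linear scalarization, or for curved losses, is open. Finally, Theorem 1 bounds labels and not computation, since it projects onto the convex hull of an arbitrary model class.

## References

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Stochastic bias-reduced gradient methods. *NeurIPS*.

Awasthi, P., Kale, S., and Pensia, A. (2024). Semi-supervised group DRO: Combating sparsity with unlabeled data. *ALT*.

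Blum, A., Haghtalab, N., Procaccia, A., and Qiao, M. (2017). Collaborative PAC learning. *NeurIPS*.

Carmon, Y. and Hausler, D. (2022). Distributionally robust optimization via ball oracle acceleration. *NeurIPS*.

Cheng, Z., Huang, Y., Zhu, H., Geng, H., Sojoudi, S., Malik, J., Abbeel, P., and Guo, X. (2026). Multi-objective learning for diffusion models: A statistical theory under semi-supervised learning. arXiv:2605.25210.

Clarkson, K., Hazan, E., and Woodruff, D. (2012). Sublinear optimization for machine learning. *Journal of the ACM*.

Deng, Y. and Qiao, M. (2024). Collaborative learning with different labeling functions. arXiv:2402.10445.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.

Haghtalab, N., Jordan, M., and Zhao, E. (2022). On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*.

Hanashiro, R., Shetty, A., and Jaillet, P. (2026). Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039.

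Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*.

Issa, I., Wagner, A., and Kamath, S. (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory*.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*.

Peng, B. (2024). The sample complexity of multi-distribution learning. *COLT*.

Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.

Rittler, N. and Chaudhuri, K. (2023). Agnostic multi-group active learning. arXiv:2306.01922.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Shtarkov, Y. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*.

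Wegel, T., Kovačević, F., Ţifrea, A., and Yang, F. (2025a). Learning Pareto manifolds in high dimensions: How can regularization help? *AISTATS*. arXiv:2503.08849.

Wegel, T., So, G., Park, J., and Yang, F. (2025b). On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.

Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.

Zhang, C. and Zhou, Y. (2025). Towards fundamental limits for active multi-distribution learning. *COLT*.

Zhang, Z., Zhan, W., Chen, Y., Du, S., and Lee, J. (2024). Optimal multi-distribution learning. *COLT*.

## A PRELIMINARIES FROM INFORMATION THEORY

Consider a learner with a finite label budget. Let $\mathcal T$ be its transcript, including its internal randomness, and let $N$ count its requests to some set of tasks. We use two standard consequences of the chain rule.

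**(A.1)** Suppose that two instances differ only in these tasks, and that the answer to any one request has KL divergence at most $\Delta$ from the first instance to the second. Then the divergence between the transcripts is at most $\Delta\,\mathbb EN$, with the expectation under the first instance.

**(A.2)** Suppose that a random index $V$ affects only these tasks and is independent of the rest of the instance. Suppose also that, for every value of $V$, each answer is within divergence $\Delta$ of a reference law that does not depend on $V$. Then $I(V;\mathcal T)\le\Delta\,\mathbb EN$. To see this, condition on the rest of the instance, which can only increase the information, and apply (A.1) against the reference.

The next lemma is an instance of the information bound of Russo and Zou (2016).

**Lemma A.1.** *Let $V\in\mathbb R^{sq}$ consist of $s$ independent blocks, each uniform on $\{\pm e_1,\dots,\pm e_q\}$. For every random vector $U$ with $\|U\|_2\le1$,*
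$$I(V;U)\ge\tfrac18\log(eq)\,\big(\mathbb E\langle V,U\rangle\big)^2 .$$

*Proof.* Let $l=\log(eq)$, $y\in\mathbb R^q$ and $x=\|y\|_2$. Expanding in power series gives $q^{-1}\sum_i\cosh y_i\le1+(\cosh x-1)/q$. If $x\ge l/2$, the right side is at most $e^x\le e^{2x^2/l}$. If $x\le l/2$, then
$$(\cosh x-1)/q\le x^2e^{l/2}/(2q)=x^2e^{1-l/2}/2\le x^2/l .$$
Multiplying over blocks, we get $\mathbb Ee^{t\langle V,y\rangle}\le e^{2t^2/l}$ for every fixed $y\in\mathbb R^{sq}$ with $\|y\|_2\le1$. The Donsker–Varadhan inequality now gives $t\,\mathbb E\langle V,U\rangle\le I(V;U)+2t^2/l$. Optimize over $t$. ∎

## B DEFERRED PROOFS

### B.1 Proof of Proposition 2

Subtracting $r$ from $F$ and from the value oracle, we may assume that $r=0$. Then $S$ is monotone, subadditive and positively homogeneous, and $S(z)\le\|z\|_\infty$. Let $\mathbb E_t$ denote expectation given the history before round $t$. This history determines $\vartheta_t$ and $w_t$.

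**The weight player.** The function $\Omega$ takes values in $[0,\log(K+1)]$ and is $1$-strongly convex for the $\ell_1$-norm. Let $\Psi(Z)=\max_{w\in W}\{\langle w,Z\rangle-\Omega(w)/\eta\}$, with maximizer $w(Z)$. Strong convexity gives
$$\Psi(Z+\zeta)\le\Psi(Z)+\langle w(Z),\zeta\rangle+\tfrac\eta2\|\zeta\|_\infty^2 .$$
Since $\Psi(0)\le0$ and $S\le\Psi+\log(K+1)/\eta$, every sequence $(\zeta_t)$ satisfies
$$S\Big(\sum_t\zeta_t\Big)\le\sum_t\Big\langle w\Big(\sum_{i<t}\zeta_i\Big),\zeta_t\Big\rangle+\frac{\log(K+1)}\eta+\frac\eta2\sum_t\|\zeta_t\|_\infty^2. \tag{2}$$

Put $R=B\sqrt{2\log(K+1)/M'}$ and $\eta=\sqrt{2M'\log(K+1)}/(BT)$. We have $\mathbb E\|\hat z_t\|_\infty^2\le B^2T/M'$ and $\|\mathbb E_t\hat z_t-F(\vartheta_t)\|_\infty\le b$. Thus (2) with $\zeta_t=\hat z_t$ gives
$$\mathbb E\,S\Big(\frac1T\sum_t\hat z_t\Big)\le\frac1T\sum_t\mathbb E\langle w_t,F(\vartheta_t)\rangle+b+R .$$

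Next apply (2), with step $\eta/2$, to the martingale differences $\zeta_t=\mathbb E_t\hat z_t-\hat z_t$. The linear terms have mean zero and $\mathbb E\|\zeta_t\|_\infty^2\le4B^2T/M'$. Hence $\mathbb E\,S(T^{-1}\sum_t\zeta_t)\le2R$.

By convexity, $F(\bar\vartheta)\le T^{-1}\sum_t(\hat z_t+\zeta_t)+b$ in every coordinate. Therefore
$$\mathbb E\,S(F(\bar\vartheta))\le\frac1T\sum_t\mathbb E\langle w_t,F(\vartheta_t)\rangle+2b+3R. \tag{3}$$
If $S$ is linear, then $w_t=\lambda$, and (3) holds without its last two terms by convexity alone.

**The model player.** Fix $\vartheta\in\mathcal C$ and let $d_t=\|\vartheta_t-\vartheta\|$. The gradient oracle and the projection step give
$$\langle w_t,F(\vartheta_t)-F(\vartheta)\rangle\le\mathbb E_t\Big[\frac{d_t^2-d_{t+1}^2}{2\eta_t}\Big]-\frac{\mu\omega_t}2d_t^2+\frac{\eta_t\,\omega_t^2\,\Gamma^2T}{2M}+b .$$
With $\eta_t=D\sqrt M/(\Gamma T)$, the expected average of the right side is at most $D\Gamma/\sqrt M+b$.

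If $\mu>0$, we may instead take $1/\eta_t=\mu(1+\sum_{i\le t}\omega_i)$. The distance terms then telescope to at most $\mu D^2/2$. Moreover, $\sum_t\omega_t^2/(1+\sum_{i\le t}\omega_i)\le\log(1+T)$. This gives the second entry of the minimum, plus $b$.

Finally, $\langle w_t,F(\vartheta)\rangle\le S(F(\vartheta))$. Combining these bounds with (3), and using $3\sqrt2\le5$, proves the claim. ∎

### B.2 Proof of Theorem 1

For a finite measure $\nu$, embed models into $L^2(\nu;\mathbb R^2)$ by $\phi(g)=(u\circ g,\ v\circ g)$, and extend $\phi$ linearly to mixtures. By (1),
$$\mathcal L_k(g)=\int\big(u(g)+v(g)f_k\big)\,dP_k+c_k,$$
where $c_k$ does not depend on $g$ and need not be known.

**Lemma B.1.** *Suppose that for each $k$ we can sample $\xi_k\in L^2(\nu;\mathbb R^2)$, at an expected cost of $J/2$ labels, such that $\mathbb E\|\xi_k\|^2\le\Gamma^2$ and*
$$\big|\langle\phi(g),\mathbb E\xi_k\rangle+c_k-\mathcal L_k(g)\big|\le4\varepsilon\qquad\text{for all }g\in\mathcal G. \tag{4}$$
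*Then expected excess scalarized risk at most $32\varepsilon$ can be achieved with at most*
$$\tfrac J2\big\lceil|\nu|\Gamma^2/\varepsilon^2\big\rceil+K\big\lceil\log(K+1)/\varepsilon^2\big\rceil$$
*labels in expectation. The second term is not needed for linear $S$.*

*Proof.* Let $\mathcal C$ be the closed convex hull of $\phi(\mathcal G)$. Its diameter is at most $\sqrt{8|\nu|}$. Define $F_k(\vartheta)=\langle\vartheta,\mathbb E\xi_k\rangle+c_k$, so that $\xi_k$ is an unbiased gradient oracle with $\mu=0$.

For $\vartheta\in\mathcal C$, choose a finite mixture $\pi(\vartheta)$ with $\|\phi(\pi(\vartheta))-\vartheta\|\le\varepsilon/\Gamma$. By (4), $|\mathcal L_k(\pi(\vartheta))-F_k(\vartheta)|\le5\varepsilon$. The value oracle draws one labeled example per task and returns the $K$ losses of $\pi(\vartheta)$. It has $B=1$ and $b=5\varepsilon$.

Run the game with $M=\lceil|\nu|\Gamma^2/\varepsilon^2\rceil$ and $M'=\lceil\log(K+1)/\varepsilon^2\rceil$, and return $\hat\pi=T^{-1}\sum_t\pi(\vartheta_t)$. Proposition 2 bounds the expected excess for $F$ by $15\varepsilon+5\varepsilon+3\varepsilon$. Passing from $F$ to $\mathcal L$ costs $5\varepsilon$ at $\hat\pi$ and $4\varepsilon$ at the comparator. ∎

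It remains to construct the $\xi_k$. We then run Lemma B.1 at accuracy $\varepsilon/960$ and stop it if it exceeds $30$ times its expected label bound. By Markov's inequality, each of the two ways to fail has probability at most $1/30$.

**Part (a).** Choose $\nu$ feasible for $\mathfrak D_\varepsilon$ with $|\nu|\le2\mathfrak D_\varepsilon$. Let $Q_k=P_k\wedge(\nu/s_k)$ and $\rho_k=dQ_k/d\nu$. Then $|P_k-Q_k|\le\varepsilon$ and $\rho_k\le1/s_k$.

Let $h$ be a probe of task $k$ with activity $1/s_k$, and set $\xi_k=\rho_k\cdot(1,h)$. By Lemma 1 it costs $J/2$ labels in expectation, and
$$\mathbb E\|\xi_k\|^2=\mathbb E\int\rho_k(1+h^2)\,dQ_k\le\frac{1+12Js_k}{s_k}\le13J .$$

Moreover, $\langle\phi(g),\mathbb E\xi_k\rangle=\int(u(g)+v(g)\,\mathbb Eh)\,dQ_k$. Replacing $\mathbb Eh$ by $f_k$ changes this by at most $\varepsilon$. Replacing $Q_k$ by $P_k$ then changes it by at most $2\varepsilon$. Hence (4) holds, and the first term in Lemma B.1 is at most $C\mathfrak D_\varepsilon J^2/\varepsilon^2$.

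**Part (b).** Let $\gamma_i=2^i\varepsilon$ for $i=0,\dots,i_*$, where $\gamma_{i_*}\in[1/2,1)$. Note that $i_*\le J$. Choose $\nu_i$ feasible for $\mathfrak D_{\gamma_i}$ with $|\nu_i|\le2\mathfrak D_{\gamma_i}$, and set
$$\nu=\sum_i\gamma_i\nu_i,\qquad Q_k=P_k\wedge\frac{\nu}{\varepsilon s_k},\qquad\rho_k=\frac{dQ_k}{d\nu}.$$
Then $|\nu|\le2(J+1)\mathfrak A_\varepsilon$ and $|P_k-Q_k|\le\varepsilon$.

For $t\ge1/(\gamma_is_k)$ we have $t\nu\ge\nu_i/s_k$, and so $|(P_k-t\nu)_+|\le\gamma_i$. Splitting the integral below at the points $1/(\gamma_is_k)$ gives
$$\chi_k:=\int\rho_k^2\,d\nu=2\int_0^{1/(\varepsilon s_k)}\big|(Q_k-t\nu)_+\big|\,dt\le\frac{2(i_*+2)}{s_k}.$$

Run the probe with activity $1/s_k$ on query points drawn from $\widetilde P_k=\frac12(P_k+\rho_k^2\nu/\chi_k)$, and again set $\xi_k=\rho_k\cdot(1,h)$. Lemma 1, applied in $L^2(\widetilde P_k)$, gives
$$\mathbb E\|\xi_k\|^2\le\chi_k(1+24Js_k)\le CJ^2,\qquad\|\mathbb Eh-f_k\|_k\le\sqrt2\,\varepsilon .$$
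Thus (4) follows as in part (a), and the first term in Lemma B.1 is at most $C\mathfrak A_\varepsilon J^4/\varepsilon^2$. ∎

### B.3 Proofs of Proposition 1 and Theorem 2

Identify a mixture of classifiers with its mean prediction $g:\mathcal X\to[-1,1]$. Then
$$\mathcal L_k(g)=\tfrac12(1-\operatorname{adv}_k(g)),\qquad\text{where }\operatorname{adv}_k(g)=\int gf_k\,dP_k .$$
Success means that $\min_k\operatorname{adv}_k$ is within $2\varepsilon$ of its maximum. We use that the KL divergence from a sign with mean $a$ to a sign with mean $a'$ is at most $(a-a')^2/(1-a'^2)$. Let $N_k$ be the number of labels requested from task $k$.

**Lemma B.2 (From covering to packing).** *For every $\gamma\in(0,1)$, there are a nonempty $\mathcal I\subset[K]$ and a partition $(A_k)_{k\in\mathcal I}$ of $\mathcal X$ such that*
$$P_k(A_k)\ge\gamma\ \text{ for all }k\in\mathcal I,\qquad\sum_{k\in\mathcal I}s_kP_k(A_k)\ge\mathfrak D_\gamma .$$

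*Proof.* Let $\mathcal I$ maximize
$$\int\max_{k\in\mathcal I}s_kp_k-\gamma\sum_{k\in\mathcal I}s_k .$$
The empty set has value zero and singletons have positive value, so $\mathcal I\neq\emptyset$. Let $\nu$ have density $\max_{k\in\mathcal I}s_kp_k$, and let $A_k$ be the set on which $k$ is the first maximizer. Then $|\nu|=\sum_{k\in\mathcal I}s_kP_k(A_k)$.

Adding a task $k$ increases the integral by $|(s_kP_k-\nu)_+|$, which must therefore be at most $\gamma s_k$. Hence $\nu$ is feasible and $|\nu|\ge\mathfrak D_\gamma$.

Removing $k\in\mathcal I$ decreases the integral by at most $s_kP_k(A_k)$. This decrease must be at least $\gamma s_k$, so $P_k(A_k)\ge\gamma$. ∎

**Hidden signs.** Let $(A_k)_{k\in\mathcal I}$ be any partition with $a_k:=P_k(A_k)\ge16\varepsilon$. Lyapunov's theorem states that a finite family of nonatomic finite measures has a convex joint range. It provides a set $E$ with $P_j(E\cap A_k)=P_j(A_k)/2$ for all $j,k$. In particular, $P_j(E)=1/2$.

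For $k\notin\mathcal I$, let $f_k=\frac12\mathbf 1_E$. For $k\in\mathcal I$, split $A_k\setminus E$ into $s_k$ cells of equal $P_k$-mass, and draw $V_k$ uniformly from $\{\pm1\}^{s_k}$, independently over $k$. Let $f_k=8\varepsilon V_{k,i}/a_k$ on the $i$-th cell and $f_k=0$ elsewhere. Note that $|f_k|\le1/2$.

The classifier that predicts $+1$ on $E$ and the correct sign on every cell has advantage at least $4\varepsilon$ on all tasks. Let $\bar g_k\in[-1,1]^{s_k}$ list the $P_k$-averages of the learner's output $\hat g$ over the cells of task $k$. Then
$$\operatorname{adv}_k(\hat g)=4\varepsilon\langle V_k,\bar g_k\rangle/s_k .$$
Success forces $\langle V_k,\bar g_k\rangle\ge s_k/2$ with probability at least $0.9$, and this inner product is always at least $-s_k$. Its mean is therefore at least $s_k/3$. Lemma A.1 with $q=1$ and $U=\bar g_k/\sqrt{s_k}$ gives $I(V_k;\mathcal T)\ge s_k/72$.

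Take $f_k=0$ as the reference in (A.2). One on-demand example has divergence at most $\|f_k\|_k^2=32\varepsilon^2/a_k$. One active query has divergence at most $64\varepsilon^2/a_k^2$. Hence, for every $k\in\mathcal I$,
$$\mathbb EN_k\ge\frac{s_ka_k}{2304\,\varepsilon^2}\ \text{ on demand},\qquad\mathbb EN_k\ge\frac{s_ka_k^2}{4608\,\varepsilon^2}\ \text{ in the active protocol}. \tag{5}$$

**Proof of Proposition 1.** For each $j$, use this construction with $\mathcal I=\{j\}$ and $A_j=\mathcal X$. The same set $E$ works for all $j$. Let $\mathcal H_j$ contain the $2^{s_j}$ sign patterns of task $j$ and the function $\frac12\mathbf 1_E$. These classes contain all $K$ families of instances. Since the sample sizes are fixed, (5) gives $N_j\ge cs_j/\varepsilon^2$ for every $j$. ∎

**Proof of Theorem 2.** Use the partition from Lemma B.2 and sum (5) over $k\in\mathcal I$. With $\gamma=16\varepsilon$, this gives $c\,\mathfrak D_{16\varepsilon}/\varepsilon^2$ labels on demand. In the active protocol, every $\gamma\in[16\varepsilon,1)$ gives $\sum_ks_ka_k^2\ge\gamma\mathfrak D_\gamma$. A near-optimal choice of $\gamma$ yields $c\,\mathfrak A_{16\varepsilon}/\varepsilon^2$.

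It remains to prove the bound $cK/\varepsilon^2$, since we can then use whichever construction gives the larger term. Take $E$ with $P_k(E)=1/2$ for all $k$. In the null instance, every $f_k$ equals $\frac12\mathbf 1_E$. The alternative $(j,\pm)$ changes only task $j$, to
$$f_j=(\tfrac12-5\varepsilon)\mathbf 1_E\pm5\varepsilon\,\mathbf 1_{E^c}.$$
Each class thus has three functions.

Under this alternative, predicting $+1$ on $E$ and $\pm1$ on $E^c$ has advantage $1/4$ on every task. If $\pm\int_{E^c}\hat g\,dP_j\le0$, then $\operatorname{adv}_j(\hat g)\le\frac14-\frac52\varepsilon$ and the learner fails. For one of the two signs, this event has probability at least $1/2$ under the null. It has probability at most $0.1$ under the corresponding alternative.

By Pinsker's inequality, the divergence between the two transcripts is at least $0.32$. In either protocol, one label of task $j$ contributes at most $\frac43(5\varepsilon)^2$. By (A.1), $\mathbb EN_j\ge c/\varepsilon^2$ under the null. Summing over $j$ completes the proof. ∎

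### B.4 Proof of Theorem 3

**Upper bound.** We identify linear functions with vectors, so that $\|y\|_k^2=y^\top\Sigma_ky$. Let $s=s_0\log(ed/s_0)$.

We first check Assumption 1 for least squares over the $s_0$-sparse vectors in the unit ball. Let $\mathbf X$ be the design matrix of $m$ examples and let $\delta$ be the estimation error. The basic inequality bounds $\|\mathbf X\delta\|_2^2$ by four times the largest squared projection of the noise onto the span of at most $2s_0$ columns. Chi-squared tails and a union bound give $\mathbb E\|\mathbf X\delta\|_2^2\le Cs$.

For $m\ge Cs$, with probability at least $1-e^{-cm}$, all $2s_0$-sparse vectors $y$ satisfy $\|\mathbf Xy\|_2^2\ge m\|y\|_k^2/4$. This follows from the Gaussian smallest singular value bound and a union bound over supports. Since always $\|\delta\|_k^2\le4$, Assumption 1 holds with $s_k=\lceil Cs\rceil$.

Now run the game on the unit ball with $F_k=\mathcal L_k$. At $(\vartheta,k)$, the gradient oracle takes a probe $h$ with activity $1$ and $d$ fresh unlabeled points of task $k$. It returns
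$$\xi=\frac2d\sum_{i=1}^dX_i\langle X_i,\vartheta-h\rangle .$$
For a fixed vector $y$,
$$\mathbb E\|X\|_2^2\langle X,y\rangle^2=\operatorname{tr}(\Sigma_k)\,y^\top\Sigma_ky+2y^\top\Sigma_k^2y\le3d\,\|y\|_k^2 .$$
Hence $\mathbb E\|\xi\|_2^2\le16\,\mathbb E\|\vartheta-h\|_k^2\le CJ$ by Lemma 1.

The mean of $\xi$ differs from $\nabla\mathcal L_k(\vartheta)$ by $2\Sigma_k(\beta_k-\mathbb Eh)$. The inner product of this vector with any $\vartheta-\vartheta'$ is at most $4\varepsilon$ in absolute value. The gradient oracle is therefore valid with modulus $\mu$ and $b=4\varepsilon$.

The value oracle returns one squared residual per task. Each is a $\chi_1^2$ variable multiplied by $\mathcal L_k(\vartheta)\le5$, so $B\le C\log(2K)$.

Take $M'=\lceil\log^3(2K)/\varepsilon^2\rceil$, or $M'=0$ for linear $S$. Proposition 2 gives expected excess $O(\varepsilon)$ with $M=\widetilde O(\kappa/\varepsilon)$, using the first entry of the minimum if $\mu<\varepsilon$ and the second otherwise. A gradient call costs $O(sJ)$ labels in expectation and $d$ unlabeled points. A value call costs $K$ labels. Rescaling $\varepsilon$ and applying Markov's inequality proves (a).

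**Lower bound.** Let $q=\lfloor d/(ms_0)\rfloor$, and take disjoint sets $I_1,\dots,I_m$ of $s_0q$ coordinates each. For $k\le m$, let $\Sigma_k$ be diagonal, with entries $1$ on $I_k$ and $\mu$ elsewhere. Let $\beta_k=4\sqrt{\varepsilon/s_0}\,V_k$, where the $V_k$ are independent, supported on $I_k$, and distributed as in Lemma A.1. Any further tasks are copies of task $1$, and their labels are counted in $N_1$.

Put $\tau=1/(1+(m-1)\mu)\in[1/2,1]$. The average of the first $m$ risks is minimized by $\vartheta^\star=\tau\sum_{k\le m}\beta_k$, and $\|\vartheta^\star\|_2^2\le16m\varepsilon\le1$. Its excess at $\vartheta$ is at least
$$\frac1m\sum_{k\le m}\|\vartheta_{I_k}-\tau\beta_k\|_2^2. \tag{6}$$
All risks are equal at $\vartheta^\star$. Hence $\vartheta^\star$ also minimizes their maximum, and (6) bounds the excess of the maximum from below as well.

Let $U_k$ be the projection of $\hat\vartheta_{I_k}/(4\tau\sqrt\varepsilon)$ onto the unit ball. When (6) is at most $\varepsilon$, the average over $k$ of $\|U_k-V_k/\sqrt{s_0}\|_2$ is at most $1/2$. Since always $\langle V_k,U_k\rangle\ge-\sqrt{s_0}$, a successful learner satisfies
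$$\frac1m\sum_{k\le m}\mathbb E\langle V_k,U_k\rangle\ge\frac{\sqrt{s_0}}3 .$$
Lemma A.1 and Jensen's inequality give $\sum_kI(V_k;\mathcal T)\ge ms_0\log(eq)/72$. One labeled example of task $k$ has divergence $8\varepsilon$ from the reference $\beta_k=0$. By (A.2), the learner needs at least $ms_0\log(eq)/(576\varepsilon)$ labels. This is the first claim of (b).

For the second claim, take $\Sigma_k=I_d$ and $\beta_k=(-1)^ke_1/2$. Success requires $|\hat\vartheta_1|\le\varepsilon$. Now increase the length of a single $\beta_j$ to $\frac12+5\varepsilon$. The optimal worst risk becomes $1+(\frac12+\frac52\varepsilon)^2$. Every vector with $|\vartheta_1|\le\varepsilon$ has worst risk at least $1+(\frac12+4\varepsilon)^2$, and therefore fails.

The event $|\hat\vartheta_1|\le\varepsilon$ thus has probability at least $0.9$ in the first instance and at most $0.1$ in the second. One example of task $j$ has divergence $25\varepsilon^2/2$. Pinsker's inequality and (A.1) give $\mathbb EN_j\ge c/\varepsilon^2$ in the first instance. Sum over $j$. ∎

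### B.5 Proof of Proposition 3

Let $\widehat P_k$ be the empirical measure of the unlabeled sample of task $k$, and write $P\psi=\int\psi\,dP$. Call a tuple of distributions $(P_k')$ *plausible* if, for all $k$, all $g\in\mathcal G$ and all $f,f'\in\mathcal H_k$,
$$\big|(P_k'-\widehat P_k)\big(u(g)+v(g)f\big)\big|\le\varepsilon/2,\qquad P_k'(f-f')^2\le2\widehat P_k(f-f')^2+\varepsilon^2 .$$
By the inequalities of Hoeffding and Bernstein and a union bound, the following event has probability at least $29/30$: the true marginals are plausible, and $\widehat P_k(f-f')^2\le2P_k(f-f')^2+\varepsilon^2$ for all $k,f,f'$. We work on this event.

The learner chooses a plausible tuple whose joint complexity at level $\varepsilon$ is within a factor of two of the infimum over plausible tuples. It is then at most $2\mathfrak D_\varepsilon$. The learner builds $\nu$, $Q_k$ and $\rho_k$ from this tuple as in Appendix B.2(a). It sets $\xi_k=\rho_k\cdot(1,h)$, where $h$ is a probe of the true task with activity $1/s_k$.

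For $1\le j\le J-1$ we have $\varepsilon^2\le2^{1-j}$, and so
$$\mathbb E\,P_k'(\hat f^{\,j}-\hat f^{\,j-1})^2\le4\cdot6\cdot2^{-j}+3\varepsilon^2\le30\cdot2^{-j}.$$
The same bound holds for $j=0$, because $|\hat f^{\,0}|\le1$. Hence $\mathbb E\,P_k'h^2\le60Js_k$ and $\mathbb E\|\xi_k\|^2\le61J$.

To verify (4), start from
$$\langle\phi(g),\mathbb E\xi_k\rangle=\mathbb E\,Q_k\big(u(g)+v(g)\hat f^{\,J-1}\big).$$
Replacing $Q_k$ by $P_k'$ costs $2\varepsilon$. Replacing $P_k'$ by $P_k$ costs $\varepsilon$, since both tuples are plausible. Replacing $\hat f^{\,J-1}$ by $f_k$ costs another $\varepsilon$. Thus Lemma B.1 applies.

As in Appendix B.2, we run the whole construction at accuracy $\varepsilon/960$ and apply Markov's inequality twice. The three failure events have total probability at most $0.1$. ∎
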